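# Averaged deviations of Orlicz processes and a critical exponent for majorizing measures on doubling spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the majorizing measure estimate for averaged deviations of processes with $L_q$-Lipschitz increments is sharp on a doubling metric space $\mathbb T$. For $1<q<\infty$, it is sharp up to a constant, uniformly over finitely supported measures, if and only if $q>\sigma(\mathbb T)$. Here $\sigma(\mathbb T)$ is the maximal entropy dimension of random discrete segments in $\mathbb T$. For Orlicz functions with lower growth exponent above $\sigma(\mathbb T)$, all processes with Lipschitz increments are bounded on a compact subset of $\mathbb T$ exactly when that subset carries a majorizing measure. On a compact Ahlfors $Q$-regular space with $Q>1$, the estimate for suprema in $L_Q$ is sharp uniformly over finite subsets if and only if the Ahlfors regular conformal dimension is less than $Q$. As examples, we consider trees, Euclidean spaces, and the Sierpiński carpet.

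## 1 Introduction

We study when the method of majorizing measures gives the true worst-case size of a process from an Orlicz space. Let $(\mathbb T,\rho)$ be a metric space, and let
$$\|X(s)-X(t)\|_U\le\rho(s,t),\qquad s,t\in\mathbb T.\tag{1}$$
We consider the functionals
$$\mathbf E\Big|X(\xi)-\int_SX\,d\mu\Big|,\qquad \mathbf E\sup_{t\in S}\big(|X(t)-X(t_0)|-f(t)\big),\qquad \mathbf E\sup_{s,t\in S}|X(s)-X(t)|,$$
where $S\subset\mathbb T$, $f$ is a given function, and $\xi$ is a random point with law $\mu$ that may depend on $X$.

Fernique [10] showed that a majorizing measure is sufficient for boundedness of a Gaussian process, and Talagrand [15] showed that it is necessary. Sufficiency under (1) is due to Talagrand [16] and, for all Young functions, to Bednorz [2]. Yamnenko [17], whose paper is our starting point, obtained upper estimates for averaged deviations of Orlicz processes from a given function.

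Particular cases of the converse have also been studied. Fernique [11] proved necessity for ultrametric spaces. Bednorz [4] proved it when $\rho^p$ is a metric for some $p>1$; see also [5]. Talagrand [16] obtained general necessary conditions, which match the sufficient ones for rapidly growing $U$ but not for powers. The Sobolev-type inequalities of Talagrand [16] and Bednorz [3] show that necessity can fail on Euclidean balls.

We identify the property of a doubling space that separates these cases. It is measured by one number $\sigma(\mathbb T)$, the *thread dimension*. The results are as follows.

- If $\mathbb T$ is doubling and $U$ has lower growth exponent above $\sigma(\mathbb T)$, then majorizing measures are necessary on every compact subset of $\mathbb T$ (Theorem 2).
- If $\mathbb T$ is doubling and $U(x)=|x|^q$, $1<q<\infty$, then the estimates for the first two functionals are sharp, uniformly over finite sets, if and only if $q>\sigma(\mathbb T)$ (Theorem 3).
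- If $\mathbb T$ is compact and Ahlfors $Q$-regular, $Q>1$, and $U(x)=|x|^Q$, then the estimate for the third functional is sharp, uniformly over finite sets, if and only if the Ahlfors regular conformal dimension of $\mathbb T$ is less than $Q$ (Theorem 5).

We do not prove that the estimate for the third functional fails to be sharp in every doubling space with $\sigma(\mathbb T)\ge q$.

As an example, let $U(x)\asymp x^Q\ln^\alpha x$ at infinity, where $\alpha\ge0$ and $Q$ is the dimension of the space. On a Euclidean ball of dimension $Q\ge2$, the condition $\alpha>Q-1$ is known to make all processes bounded. We show that on the Sierpiński carpet the exact condition is $\alpha>Q$.

## 2 Orlicz processes and doubling spaces. Basic definitions

Balls are closed. Logarithms written $\log$, and entropies, are in base 2. The letters $C,c$ denote positive constants that depend only on $\mathbb T$, $U$, and fixed exponents. Subscripts show any further dependence.

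**Definition 1.** An *$N$-function* is an even convex function $U$, strictly increasing on $[0,\infty)$, such that $U(x)/x\to0$ as $x\to0$ and $U(x)/x\to\infty$ as $x\to\infty$. Put $\|\zeta\|_U=\inf\{r>0:\mathbf EU(\zeta/r)\le1\}$. We denote by $\mathcal X$ the class of processes on $\mathbb T$, on arbitrary probability spaces, that satisfy (1).

The function $\psi(x)=xU^{(-1)}(1/x)$, with $\psi(0)=0$, is continuous, concave, and nondecreasing.

**Definition 2.** For a compact set $S\subset\mathbb T$ of diameter $\Delta(S)$ and a probability measure $\mu$ on $S$, put
$$I_\mu(t)=\int_0^{\Delta(S)}U^{(-1)}\Big(\frac1{\mu(B(t,r))}\Big)dr,\qquad \mathcal M(S)=\inf_\mu\sup_{t\in S}I_\mu(t).$$
The measure $\mu$ is *majorizing* if $\sup_SI_\mu<\infty$. Using separable versions, put
$$\mathcal S(S)=\sup_{X\in\mathcal X}\mathbf E\sup_{s,t\in S}|X(s)-X(t)|.$$
For finite $S$, put
$$\mathcal D(S,\mu)=\Delta(S)+\sup\mathbf E\Big|X(\xi)-\int_SX\,d\mu\Big|,$$
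where the supremum is over all jointly defined $X\in\mathcal X$ and $\xi$ with law $\mu$.

**Theorem 1** (Bednorz [2, Theorems 1.1 and 1.2]). *In every metric space,*
$$\mathcal S(S)\le32\,\mathcal M(S),\qquad \mathcal D(S,\mu)\le C\int I_\mu\,d\mu.\tag{2}$$

The second inequality is the expectation of the pathwise inequality of [2, Theorem 1.2] at the point $\xi$.

From now on $\mathbb T$ is *doubling*: for some $D\ge1$, every $r$-separated subset of a ball of radius $R\ge r$ has at most $C(R/r)^D$ points. By the extension theorem of Lee and Naor [14], allowing processes defined only on $S$ would change $\mathcal S$ and $\mathcal D$ by at most a constant factor.

**Lemma 1** (dyadic cubes [12]). *There are nested Borel partitions $\mathcal A_j$, $j\in\mathbb Z$, of $\mathbb T$ such that every $A\in\mathcal A_j$ has diameter at most $2^{-j}$ and contains a ball of radius $c2^{-j}$.*

We call $A\in\mathcal A_j$ a *cube of generation $j$*, and we regard cubes of different generations as different. We write $A_j(x)$ for the cube of generation $j$ containing $x$, and put
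$$A^*=\{x:\operatorname{dist}(x,A)\le4\cdot2^{-j}\}.$$
We shall often use the following fact without comment:
$$\text{a ball of radius }R\ge2^{-j}\text{ meets at most }C(2^jR)^D\text{ cubes of }\mathcal A_j.\tag{3}$$

For a finitely supported probability measure $\nu$, let $e_j(\nu)$ be the entropy of $(\nu(A))_{A\in\mathcal A_j}$. For every probability measure $\pi$ and every $R\ge1$,
$$\int\log\pi\big(B(x,R2^{-j})\big)\,d\nu(x)\le C_R-e_j(\nu).\tag{4}$$
Indeed, the $\nu$-integral of $\pi(B(x,R2^{-j}))/\nu(A_j(x))$ is bounded by (3), and Jensen's inequality applies.

**Definition 3** (thread dimension). A *thread* of order $n$ and step $h$ is a sequence of points $\gamma_0,\dots,\gamma_{2^n-1}$, called *beads*, such that
$$|i-i'|h\le\rho(\gamma_i,\gamma_{i'})\le2|i-i'|h.$$
A *random thread* of order $n$ and generation $k$ takes finitely many values. All of them are threads of order $n$ and step $2^{-k-n}$ that start in the same cube of $\mathcal A_k$. Its *bead measure* $\nu$ is the law of $\gamma_i$, where $i$ is uniform and independent of $\gamma$.

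Let $H(n)$ be the supremum of $e_{k+n}(\nu)$ over all $k$ and all such random threads, with $H(n)=0$ if there are none. Put
$$\sigma=\sigma(\mathbb T)=\lim_{n\to\infty}H(n)/n.$$

By (3), $H(n)\le Dn+C$, and another choice of cubes changes $H(n)$ by a bounded amount. Multiplying $\rho$ by a power of 2 only shifts the generations. All our constants are invariant under this operation, so we may always take $k=0$.

**Lemma 2.**

a) *The function $H$ is subadditive. Hence the limit $\sigma$ exists and $H(n)\ge\sigma n$. Moreover, for a random thread of order $n$ and generation $0$,*
$$e_n(\nu)\le e_j(\nu)+H(n-j)+C,\qquad0\le j\le n.\tag{5}$$

b) *Suppose that some thread of order $n$ and step $2^{-k-n}$ starts in $P\in\mathcal A_k$. Then there is a probability vector $p_P$ on the cubes of $\mathcal A_{k+n}$ within distance $2^{1-k}$ of $P$ such that every such thread satisfies*
$$2^{-n}\sum_i\log\frac1{p_P(A_{k+n}(\gamma_i))}\le H(n).$$

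*Proof.* a) Cut the thread into blocks of $2^{n-j}$ consecutive beads. Let $Y\in\mathcal A_j$ contain the first bead of the block in which the random bead lies. The first beads of the blocks form a thread of order $j$, so $Y$ has entropy at most $H(j)$. By (3), this entropy is also at most $e_j(\nu)+C$. Given $Y$, the block is a random thread of order $n-j$ and generation $j$. The chain rule for entropy gives both assertions.

b) This is the redundancy–capacity argument of information theory. Let $p_\gamma(E)$ be the fraction of the beads of $\gamma$ lying in $E\in\mathcal A_{k+n}$. There are finitely many vectors $p_\gamma$. Let $p_P$ maximize the entropy on their convex hull; the maximum is at most $H(n)$. The derivative of the entropy at $p_P$ in the direction $p_\gamma-p_P$ is nonpositive, which is the required inequality. ∎

## 3 Necessity of majorizing measures for processes from Orlicz spaces

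We first construct cutoff functions whose slope is concentrated on a set of dimension close to $\sigma$. The multiplicative change of length is modelled on the conformal deformations of Keith and Laakso [13] and Carrasco Piaggio [8]. A related flattening of Lipschitz functions appears in Bate [1]. Here the Lipschitz constant has to stay bounded through infinitely many scales.

**Lemma 3.** *Let $s>\sigma$. For every $A\in\mathcal A_k$ there is a $C$-Lipschitz function $\varphi_A:\mathbb T\to[0,3\cdot2^{-k}]$ with the following properties:*

a) *$\varphi_A\ge2^{-k}$ on $A$, and $\varphi_A(x)=0$ if $\operatorname{dist}(x,A)\ge3\cdot2^{-k}$;*

b) *for each $i\ge0$, the function $\varphi_A$ is $C2^{-ci}$-Lipschitz on $E^*$ for all cubes $E\in\mathcal A_{k+i}$, with at most $C2^{si}$ exceptions.*

We call these exceptions the *exceptional cubes* of $A$.

*Proof.* We may assume that $k=0$, that $s\le\sigma+1$, and, after enlarging $D$, that $s\le D$. Put $\theta=(s-\sigma)/10$. For a large integer $n$, put
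$$b=2^{n+5},\qquad r_j=b^{-j},\qquad\mathcal P_j=\mathcal A_{(n+5)j},\qquad\kappa=1/(Db).$$

*Step 1: weights.* Using the vectors of Lemma 2b, define for $j\ge1$
$$\chi_j(x)=\min\Big\{D,\ \inf_{P\in\mathcal P_{j-1}}\inf_E\Big(\log_b\frac1{p_P(E)}+\frac{\theta\operatorname{dist}(x,E)}{32r_j}\Big)\Big\}.$$
This function takes values in $[0,D]$ and is $\theta/(32r_j)$-Lipschitz. Fix $n$ so large that $D2^{-n}\le\theta$ and
$$2^{-n}\sum_i\chi_j(\gamma_i)\le\sigma+\theta\quad\text{for every thread of order $n$ and step }32r_j,\tag{6}$$
$$\sum_{P'\in\mathcal P_j,\ P'\subset P''}\ \sup_{P'}b^{-\chi_j}\le b^\theta\quad\text{for every }P''\in\mathcal P_{j-1}.\tag{7}$$
Inequality (6) holds for large $n$ by Lemma 2b. For (7), bound each supremum by $b^{-D}$ plus the sum of $p_P(E)$ over the pairs $(P,E)$ with $\operatorname{dist}(P',E)\le32Dr_j/\theta$. Each $E$ occurs for at most $C_\theta$ cubes $P'$, and at most $C_\theta$ cubes $P$ occur. So the left side of (7) is bounded independently of $n$.

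Put
$$\tau_j=\exp\Big(\kappa\sum_{i=1}^j(\chi_i-\sigma-8\theta)\Big),\qquad V_j=\tau_j+\kappa\theta\sum_{i=0}^{j-1}\tau_i.$$
Then $V_0=\tau_0=1$ and
$$\tau_{j+1}\ge\tau_j/2,\qquad V_{j+1}\ge V_j/2,\qquad V_l\ge\kappa\theta\tau_j\quad(l\ge j).\tag{8}$$

Let $\rho(y,z)\le4r_j$ and $i\le j$. The Lipschitz bounds give $|\ln\tau_i(y)-\ln\tau_i(z)|\le\frac14\kappa\theta b^{i-j}$. Hence
$$|\tau_i(y)-\tau_i(z)|\le\tfrac12\kappa\theta(2/b)^{j-i}\tau_j(z),\qquad|V_j(y)-V_j(z)|\le\kappa\theta\tau_j(z).$$
Since $e^x\le1+x+x^2$ for $|x|\le1$ and $\kappa D^2\le\theta$, we also have $V_{j+1}-V_j\le\kappa\tau_j(\chi_{j+1}-\sigma-6\theta)$. Apply this at $y$ and replace $V_j(y),\tau_j(y)$ by their values at $z$. Each replacement costs at most $\kappa\theta\tau_j(z)$, so
$$V_{j+1}(y)\le V_j(z)+\kappa\tau_j(z)\big(\chi_{j+1}(y)-\sigma-4\theta\big),\qquad\rho(y,z)\le4r_j.\tag{9}$$

*Step 2: chains.* Fix $j\ge0$. A *chain* is a sequence $y_0,\dots,y_m$ with steps of length at most $2r_{j+1}$. Its *cost* is $\sum_{i=1}^m\rho(y_{i-1},y_i)/V_{j+1}(y_i)$. Call it *complete* if $y_m$ is its first point at distance at least $\frac32r_j$ from $y_0$. We claim that a complete chain satisfies
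$$\text{cost}\ge\rho(y_0,y_m)/V_j(y_m).\tag{10}$$

Put $h=32r_{j+1}=2^{-n}r_j$, $z=y_m$, and $d=\rho(y_0,z)$. Let $\Lambda$ be the sum of the step lengths. We have $d\le\frac32r_j+h/16\le2r_j$, and (9) applies to every point of the chain.

If $\Lambda>d+h/16$, then $\Lambda\ge(1+1/b)d$. By (9), $V_{j+1}\le(1+1/b)V_j(z)$ on the chain, and (10) follows.

Now let $\Lambda\le d+h/16$. Parametrize the chain by length. For $0<u\le\Lambda$, let $y(u)$ be the end of the step containing $u$, and let $y(0)=y_0$. Then
$$\big|\rho(y(u),y(v))-|u-v|\big|\le h/8.$$
Thus the points $\gamma_i=y(\frac32ih)$, $0\le i<2^n$, form a thread of step $h$. For $\frac32ih\le u\le\frac32(i+1)h$, we have $\chi_{j+1}(y(u))\le\chi_{j+1}(\gamma_i)+2\theta$. The remaining values of $u$ form a fraction at most $2^{-n}$ of $[0,\Lambda]$.

By (6), the mean of $\chi_{j+1}(y(u))$ is therefore at most $\sigma+4\theta$. By (9), the mean of $V_{j+1}(y(u))$ is at most $V_j(z)$. Jensen's inequality shows that the cost is at least $\Lambda/V_j(z)$, which proves (10).

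*Step 3: the function.* Put $\varphi_0=(3-\operatorname{dist}(\cdot,A))_+$. Let $\varphi_{j+1}(z)$ be the infimum of $\varphi_j(y_0)+\text{cost}$ over all chains of Step 2 that end at $z$, including the one-point chain. Then $0\le\varphi_{j+1}\le\varphi_j$, and
$$\varphi_j(z)\le\varphi_j(y)+\rho(y,z)/V_j(z),\qquad\rho(y,z)\le2r_j.\tag{11}$$
This is clear for $j=0$. For $j\ge1$ it follows by appending a step to a chain.

Any chain splits into consecutive complete chains, followed by a chain from a point $y'$ to $z$ with $\rho(y',z)<\frac32r_j$. By (10) and (11),
$$\varphi_j(y_0)+\text{cost}\ge\varphi_j(y')\ge\varphi_j(z)-\tfrac32r_j/V_j(z).$$
So $\varphi_j-\varphi_{j+1}\le\frac32r_j/V_j$. By (8), the limit $\varphi_A=\lim\varphi_j$ satisfies $0\le\varphi_j-\varphi_A\le2r_j/V_j$. Taking $j=0$ gives a).

If $0<\rho(y,z)\le2r_j$, choose $l\ge j$ with $2r_{l+1}<\rho(y,z)\le2r_l$. Then
$$\varphi_A(z)-\varphi_A(y)\le\frac{\rho(y,z)}{V_l(z)}+\frac{2r_l}{V_l(y)}\le\frac{C\rho(y,z)}{\min\{\tau_j(y),\tau_j(z)\}}.\tag{12}$$
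Since $\tau_0=1$ and $\varphi_A$ is bounded, $\varphi_A$ is $C$-Lipschitz.

*Step 4: exceptional cubes.* Call $P\in\mathcal P_j$ *heavy* if it contains a point where $\tau_j\le e^{\kappa\theta j}$. At such a point, $\prod_{i\le j}b^{-\chi_i}\ge b^{-(\sigma+9\theta)j}$. Iterating (7) shows that each cube of $\mathcal P_0$ contains at most $b^{sj}$ heavy cubes.

For $i\ge3$, let $j$ be the largest integer with $r_j\ge8\cdot2^{-i}$. For $E\in\mathcal A_i$, the set $E^*$ has diameter at most $2r_j$. If it meets no heavy cube, then $\varphi_A$ is $Ce^{-\kappa\theta j}$-Lipschitz on it by (12). At most $Cb^{sj}\le C2^{si}$ of the sets $E^*$ meet both a heavy cube and the support of $\varphi_A$. This proves b), the cases $i<3$ being trivial. ∎

**Assumption 1.** There are $q>\sigma(\mathbb T)$ and $C$ such that
$$U^{(-1)}(\lambda x)\le C\lambda^{1/q}U^{(-1)}(x),\qquad\lambda,x\ge1.$$

For a finitely supported probability measure $\mu$, put
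$$J_\mu(t)=\sum_{k\ge0}2^{-k}U^{(-1)}\Big(\frac1{\mu(A_k(t))}\Big),\qquad\Sigma(\mu)=\int J_\mu\,d\mu=\sum_{k\ge0}\sum_{A\in\mathcal A_k}2^{-k}\psi(\mu(A)).$$
The sum $\Sigma(\mu)$ is finite, and $I_\mu\le J_\mu$ when $\Delta(S)\le1$. As in the classical lower bounds [4, 11, 16], our process is a sum of bumps around a random point.

**Lemma 4.** *Let Assumption 1 hold, and let $\xi$ have a finitely supported law $\mu$. There is a nonnegative process $X$ such that $X/C\in\mathcal X$ and*
$$\sup_t\mathbf EX(t)\le C,\qquad X(\xi)\le3J_\mu(\xi),\qquad\mathbf EX(\xi)\ge\Sigma(\mu)/2.$$

*Proof.* Apply Lemma 3 with $\sigma<s<q$. We use only cubes of generations $k\ge0$, and write $a(A)=2^{-k}\psi(\mu(A))$ for $A\in\mathcal A_k$.

The exceptional cubes of $A$ lie in cubes $P\in\mathcal A_k$ with $\operatorname{dist}(P,A)\le7\cdot2^{-k}$. For any $L$ disjoint subcubes $E$ of $P$, concavity and Assumption 1 give
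$$\sum_E\psi(\mu(E))\le L\psi(\mu(P)/L)\le CL^{1/q}\psi(\mu(P)).$$
Therefore
$$\sum_A\ \sum_{E\text{ exceptional for }A}a(E)\le C\sum_{i\ge0}2^{-i(1-s/q)}\,\Sigma(\mu)\le C_1\Sigma(\mu).$$
Let $\mathcal G$ consist of the cubes of positive measure that are exceptional for at most $2C_1$ cubes. Then $\sum_{A\in\mathcal G}a(A)\ge\Sigma(\mu)/2$. Define
$$X(t)=\sum_{A\in\mathcal G}U^{(-1)}\big(1/\mu(A)\big)\,\mathbf 1_{\{\xi\in A\}}\,\varphi_A(t).$$
Both assertions about $X(\xi)$ follow from Lemma 3. At any point, at most $C$ functions $\varphi_A$ of each generation are nonzero. Hence $\mathbf EX(t)\le C\sum_k2^{-k}\psi(1)\le C$.

The random coefficient of each $\varphi_A$ has Orlicz norm 1. So it remains to prove that
$$\sum_{A\in\mathcal G}|\varphi_A(y)-\varphi_A(z)|\le C\rho(y,z).$$
The generations with $2^{-k}<\rho(y,z)$ contribute at most $C\rho(y,z)$, because $\varphi_A\le3\cdot2^{-k}$.

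Among the other cubes of $\mathcal G$ with a nonzero term, if there are any, take a cube $E$ of the largest generation $k'$. Then $y,z\in E^*$. The cubes for which $E$ is exceptional contribute at most $2C_1\cdot C\rho(y,z)$. The remaining cubes contribute at most $C\sum_{k\le k'}2^{-c(k'-k)}\rho(y,z)$. ∎

**Theorem 2.** *Let $\mathbb T$ be doubling, and let the $N$-function $U$ satisfy Assumption 1. Then:*

a) *$\int I_\mu\,d\mu\le C\,\mathcal D(S,\mu)$ for every finite $S\subset\mathbb T$ and every probability measure $\mu$ on $S$;*

b) *$\mathcal M(S)\le C\,\mathcal S(S)$ for every compact $S\subset\mathbb T$;*

c) *if a compact set $S$ has no majorizing measure, then some $X\in\mathcal X$ is unbounded on $S$ with probability one.*

*Proof.* By scaling, assume that $1/2<\Delta(S)\le1$. For finite $S$, Lemma 4 gives
$$\tfrac12\Sigma(\mu)\le\mathbf E\Big|X(\xi)-\int X\,d\mu\Big|+C\le C\,\mathcal D(S,\mu).$$
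This proves a).

Keep $S$ finite. The sets $\{\mu:J_\mu(t)\le\Sigma(\mu)\}$, $t\in S$, are closed, since $J_\mu(t)$ is lower semicontinuous in $\mu$ and $\Sigma$ is continuous. Every $\mu$ belongs to the set of some point of its support. By the Knaster–Kuratowski–Mazurkiewicz lemma, there is a measure $\mu$ with $\max_SJ_\mu\le\Sigma(\mu)$. For this measure,
$$\mathcal M(S)\le\Sigma(\mu)\le C\big(\Delta(S)+\mathcal S(S)\big)\le C\,\mathcal S(S).$$
The last step uses the deterministic processes $U^{(-1)}(1)\rho(\cdot,t)$. For the same measure, $X(\xi)\le3\Sigma(\mu)$ and $\mathbf EX(\xi)\ge\Sigma(\mu)/2$. Hence
$$\mathbf P\{\max\nolimits_SX\ge\mathcal M(S)/4\}\ge1/12.\tag{13}$$

Now let $S$ be compact. Take increasing finite sets $F_n\subset S$ of diameter $\Delta(S)$ with dense union. If $\mu_n\to\mu$ weakly and $t_n\to t$, then $\limsup\mu_n(B(t_n,r))\le\mu(B(t,r))$. Weak compactness and Fatou's lemma therefore give $\mathcal M(S)\le\sup_n\mathcal M(F_n)$. This proves b).

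If $\mathcal M(S)=\infty$, pass to a subsequence with $\mathcal M(F_n)\ge4^n$. Take independent processes $X_n$ from Lemma 4 that satisfy (13) on $F_n$. The series $X=C^{-1}\sum_{n\ge1}2^{-n}X_n$ converges almost surely at each point and belongs to $\mathcal X$. Its terms are nonnegative, so the second Borel–Cantelli lemma shows that $X$ is almost surely unbounded on $\bigcup F_n$. ∎

## 4 Deviations of processes from the space $L_q$

In this section, $U(x)=|x|^q$ with $1<q<\infty$, and $q'=q/(q-1)$. We show that for $q\le\sigma$ one can improve on the majorizing measure estimate by moving along threads.

Consider a random thread of order $n$ and generation 0. Its beads form a set of diameter at most 5. We now regard $\nu$ as the law of the pair $z=(\gamma,i)$. Distances and functions on $\mathbb T$ are evaluated at the bead $\gamma_i$.

**Definition 4.** Let $R\ge16$ and $1\le N\le n$. An *$(R,N)$-profile* is a sequence of functions $1=\delta_0=\delta_1\ge\delta_2\ge\cdots$ on the beads such that $\delta_j=0$ for $j>N$ and
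$$\delta_j(x)\le2^{q'}\delta_{j-1}(y)\quad\text{whenever }j\ge1,\ \rho(x,y)\le R2^{-j}.\tag{14}$$
Put $M=\sum_{j\ge0}M_j$ and $M'=\sum_{j\ge0}M'_j$, where
$$M_j=2^{-j}\sum_{A\in\mathcal A_j}\Big(\int_A\delta_j\,d\nu\Big)^{1/q'},\qquad M'_j=2^{-jq}\sum_{A\in\mathcal A_j}\max_A\delta_j^{q-1}.$$
Maxima are taken over beads, and an empty maximum is 0.

Let $w=2^m$ and $m\le j\le n$. Cut every thread into *$j$-blocks* of $w2^{n-j}$ consecutive beads. Each block has diameter at most $2w2^{-j}$. To each block we shall assign a *hub*, which is a cube of $\mathcal A_j$ containing one of its beads. The *class* $G_A$ consists of the pairs whose $j$-block has hub $A$. The classes of level $j$ partition the pairs and have diameter at most $5w2^{-j}$.

The next lemma uses the exponential clocks of [7].

**Lemma 5.** *There is a function $\eta(w)$, depending only on $q$ and tending to $0$ as $w\to\infty$, with the following property. For any numbers $\lambda(A)\ge0$, $A\in\mathcal A_j$, the hubs can be chosen so that*
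$$\sum_A\big(\lambda(A)\nu(G_A)\big)^{1/q'}\le\eta(w)\sum_A\big(\lambda(A)\nu(A)\big)^{1/q'}.$$

*Proof.* The fraction $\beta(A)$ of the beads of a block that lie in $A$ is at most $2/w$. Let $T_A$ be independent standard exponential variables, common to all blocks. Let the hub of a block minimize $T_A/\beta(A)$. It equals $A$ with probability $\beta(A)$, and the minimum is a standard exponential variable independent of the hub. Hence
$$\mathbf E\nu(G_A)=\nu(A),\qquad\mathbf E\big[\nu(G_A);\,T_A>w^{-1/2}\big]\le e^{-\sqrt w/2}\nu(A).$$
Hölder's inequality on the event $\{T_A\le w^{-1/2}\}$ and on its complement gives
$$\mathbf E\,\nu(G_A)^{1/q'}\le\big(w^{-1/(2q)}+e^{-\sqrt w/(2q')}\big)\nu(A)^{1/q'}.$$
Multiply by $\lambda(A)^{1/q'}$, sum, and choose a realization at which the sum is at most its mean. ∎

**Lemma 6.** *For every $\varepsilon>0$ there are $R\ge16$ and $n_0$, and for every $\varepsilon'>0$ there is then a constant $K$, with the following property. For any random thread of generation $0$ and order $N+n_0$, and any $(R,N)$-profile, there is a probability measure $\mu$ on the beads, with support $S$, such that*
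$$\mu(A)\ge\int_A\delta_j\,d\nu\quad(A\in\mathcal A_j,\ j\ge0),\qquad\mathcal D(S,\mu)\le\varepsilon M+\varepsilon'M'+K.$$

*Proof.* Integers $1\le l\le m$ and $a\ge1$ will be chosen at the end. Put $w=2^m$, $R=16w$, $n_0=l+m+a$, and $n=N+n_0$.

*Step 1: the measure.* Give the label $\omega=(k,A)$, where $1\le k\le N$ and $A\in\mathcal A_k$, the probability
$$p(\omega)=\int_A(\delta_k-\delta_{k+1})\,d\nu.$$
These numbers sum to 1, and $\sum_\omega2^{-k}p(\omega)^{1/q'}\le M$. Discard the labels of probability zero.

Choose a subcube $A_\omega\subset A$ of generation $k+l$ that carries at least a fraction $1/C_l$ of this integral, and a bead $t_\omega\in A_\omega$. Let $\mu$ be the law of $t_\omega$. Summing over $k\ge j$ gives the lower bound for $\mu(A)$.

*Step 2: a random route.* For $A\in\mathcal A_j$ and $m\le j\le n$, put
$$\hat\delta_i(A)=\max\{\delta_i(x):\operatorname{dist}(x,A)\le12w2^{-j}\}.$$
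Each such $x$ is within $15w2^{-j}$ of every point of $A$ and of $G_A$. By (14),
$$\hat\delta_i(A)\le2^{q'}\delta_{i-1}\quad\text{on }A\text{ and on }G_A,\qquad1\le i\le j.\tag{15}$$
Fix the hubs of level $j$ by Lemma 5 with $\lambda(A)=\hat\delta_{j-l}(A)$.

Let $X\in\mathcal X$, and let $\xi$ have law $\mu$. After enlarging the probability space, we may write $\xi=t_\omega$ with $\omega$ of law $p$. As in [2], we compose averaging operations, and we do so by a Markov chain that is independent of $X$ given $\omega$. Draw $Z_{n+1}$ from the normalized restriction of $(\delta_k-\delta_{k+1})\nu$ to $A_\omega$. For $j=n,\dots,m$, draw $Z_j$ from $\nu$ conditioned on the class of level $j$ that contains $Z_{j+1}$.

We have $\rho(Z_j,Z_{n+1})\le10w2^{-j}$. The transitions preserve $\nu$ and do not depend on $\omega$. The measure $\mathbf P\{k\ge i,\ Z_{n+1}\in\cdot\}$ has density at most $C_l\delta_i$ with respect to $\nu$. These three facts give
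$$\mathbf P\{k\ge i,\ Z_j\in G_A\}\le C_l\,\hat\delta_i(A)\,\nu(G_A),\qquad A\in\mathcal A_j.\tag{16}$$

Fix $t_0\in S$ and put $k^*=k+l+m$. We estimate $|X(\xi)-X(t_0)|$ along the route
$$t_\omega,\ Z_{k^*},\ Z_{k^*-1},\ \dots,\ Z_m,\ t_0.$$
The passage from $Z_{j+1}$ to $Z_j$ has three parts. We move along the $j$-block of $Z_{j+1}$ to its first bead in the hub, jump inside the hub to the corresponding bead of the block of $Z_j$, and move along that block to $Z_j$.

*Step 3: the jumps.* Suppose that, conditionally on an event $F$, a pair of beads $(Y,Y')$ is independent of $X$ and $\rho(Y,Y')\le r$. Then Hölder's inequality gives
$$\mathbf E\big[|X(Y)-X(Y')|;F\big]\le r\,\mathbf P(F)^{1/q'}.\tag{17}$$

We have $\rho(t_\omega,Z_{k^*})\le11\cdot2^{-k-l}$, and the hub jump of level $j$ has length at most $2^{-j}$. Apply (17) to each value of $\omega$. The first jump and the hub jumps with $j\ge k+l$ then contribute at most $13\cdot2^{-l}M$.

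For a hub jump with $j<k+l$, apply (17) to the events $\{k\ge j+1-l,\ Z_{j+1}\in G_A\}$, $A\in\mathcal A_{j+1}$. Given such an event, $(Z_{j+1},Z_j)$ is independent of $X$. By (16), Lemma 5, and (15), these jumps contribute at most
$$C_l\,\eta(w)\sum_{j\ge m}2^{-j}\sum_{A\in\mathcal A_{j+1}}\Big(\int_A\delta_{j-l}\,d\nu\Big)^{1/q'}\le C_l\,\eta(w)M.$$

There are at most $C_m$ classes of level $m$. By (17), the final jump to $t_0$ contributes at most $C_m$.

*Step 4: the moves along blocks.* For $z=(\gamma,i)$, put $g(z)=2^n|X(\gamma_{i+1})-X(\gamma_i)|$, with $g=0$ at the last bead. Then $\|g(z)\|_q\le2$. The oscillation of $X$ on a $j$-block is at most $w2^{-j}$ times the average of $g$ on that block.

Let $d_j(\omega,\cdot)$ be the conditional density of $Z_j$ with respect to $\nu$. For $m\le j<k^*$, let $u_j(\omega,z)$ be $2^{-j}$ times the average of $(d_j+d_{j+1})(\omega,\cdot)$ on the $j$-block of $z$. Put $u_j=0$ otherwise. The moves contribute at most
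$$w\int\mathbf E\Big[g(z)\sum_ju_j(\omega,z)\Big]d\nu(z)\le2w\int\Big\|\sum_ju_j(\cdot,z)\Big\|_{q'}d\nu(z).\tag{18}$$

Put $\ell_j(z)=\|u_j(\cdot,z)\|_{q'}$. For $m\le j<N+l+m$, the condition $j<k^*$ means $k\ge i$, where $i=\max\{1,j+1-l-m\}$. Let $j'\in\{j,j+1\}$, $A\in\mathcal A_{j'}$, and $z\in G_A$. Then $d_{j'}(\omega,z)=\mathbf P\{Z_{j'}\in G_A\mid\omega\}/\nu(G_A)$. Conditional probabilities are at most 1, so (16) gives
$$\big\|\mathbf 1_{\{k\ge i\}}d_{j'}(\cdot,z)\big\|_{q'}\le C_l\,\hat\delta_i(A)^{1/q'}\nu(G_A)^{-1/q}.$$
By the inequalities of Minkowski and Jensen,
$$\int\ell_j\,d\nu\le C_l2^{-j}\sum_{j',A}\big(\hat\delta_i(A)\nu(G_A)\big)^{1/q'}\le C_{l,m}M_{i-1},$$
$$\int\ell_j^q\,d\nu\le C_l2^{-jq}\sum_{j',A}\hat\delta_i(A)^{q-1}\le C_{l,m}M'_i.$$
Here we used (15), (3), and $j'-i\le l+m$. Each $i$ arises from at most $l+m$ values of $j$. Hence
$$\sum_j\int\ell_j\,d\nu\le C_{l,m}M,\qquad\sum_j\int\ell_j^q\,d\nu\le C_{l,m}M'.\tag{19}$$

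The function $u_j(\omega,z)$ vanishes unless $\rho(t_\omega,z)\le13w2^{-j}$. Split it into an inner part, where $\rho(t_\omega,z)\le2^{-j-a}$, and an outer part.

Since $j+a\le n$, for each $\omega$ the inner part occupies a fraction at most $3\cdot2^{-a}$ of any $j$-block. Also, $u_j(\omega,\cdot)$ is constant on the block. By Jensen's inequality on each block, the inner parts contribute at most $(3\cdot2^{-a})^{1/q'}\sum_j\int\ell_j\,d\nu$ to the last integral in (18).

For fixed $(\omega,z)$, at most $a+m+4$ outer parts are nonzero. They therefore contribute at most $(a+m+4)\int(\sum_j\ell_j^{q'})^{1/q'}d\nu$. Separating the terms with $\ell_j>L$, where $L>0$ is arbitrary, we get
$$\int\Big(\sum_j\ell_j^{q'}\Big)^{1/q'}d\nu\le L^{1/q}\Big(\sum_j\int\ell_j\,d\nu\Big)^{1/q'}+L^{1-q}\sum_j\int\ell_j^q\,d\nu.$$

*Step 5: conclusion.* Replacing $X(t_0)$ by $\int X\,d\mu$ changes the expectation by at most 5. Together with (19), the preceding estimates give
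$$\mathcal D(S,\mu)\le\big(13\cdot2^{-l}+C_l\,\eta(2^m)+C_{l,m}2^{-a/q'}\big)M+C_{l,m,a}\big(L^{1/q}M^{1/q'}+L^{1-q}M'+1\big).$$
Choose $l$, then $m$, then $a$, so that the first bracket is at most $\varepsilon/2$. Choose $L$ so that $C_{l,m,a}L^{1-q}\le\varepsilon'$. By Young's inequality, the remaining terms are at most $\varepsilon M/2+K$. ∎

**Lemma 7.** *Let $q\le\sigma$, $R\ge16$, and $n_0\ge0$. After rescaling, there are random threads of generation $0$ and orders $N+n_0$, with $(R,N)$-profiles, for which $M'\le C_RM$ and $M$ is arbitrarily large.*

*Proof.* For any random thread of generation 0 and order $n=N+n_0$, and for $0\le j\le N$, put
$$W_j(x)=jq+\log\nu\big(B(x,R2^{-j})\big),\qquad\underline W_j=\min_{0\le i\le j}W_i,\qquad\delta_j=2^{(q'-1)\underline W_j}.$$
We have $W_0=0$ and $W_1=q$. If $\rho(x,y)\le R2^{-j}$, then $W_i(x)\le W_{i-1}(y)+q$ for $1\le i\le j$. So these functions form a profile.

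Let $1\le j\le N$ and $B=B(x,R2^{-j})$. Since $2^{-jq}\delta_j(x)^{q-1}\le\nu(B)$, inequality (14) gives
$$2^{-jq}\delta_j(x)^{q-1}\le2^{-j}\big(\delta_j(x)\nu(B)\big)^{1/q'}\le2^{1-j}\Big(\int_B\delta_{j-1}\,d\nu\Big)^{1/q'}.$$
Summing over one maximizing bead in each cube gives $M'_j\le C_RM_{j-1}$. As $M'_0\le C\le CM_0$, we obtain $M'\le C_RM$.

The cube $A=A_{j-1}(x)$ lies in $B$. Hence
$$2^{(\underline W_j(x)-W_j(x))/q}=2^{-j}\delta_j(x)^{1/q'}\nu(B)^{-1/q}\le\frac{2^{1-j}}{\nu(A)}\Big(\int_A\delta_{j-1}\,d\nu\Big)^{1/q'},$$
$$\underline W_{j-1}(x)-\underline W_j(x)\le2^{\underline W_{j-1}(x)-W_j(x)}\le\frac{2^{-jq}}{\nu(A)}\max_A\delta_{j-1}^{q-1}.$$
Integrating and summing over $j$, we get
$$M\ge\sum_{j=1}^N\int2^{(\underline W_j-W_j)/q}\,d\nu,\qquad\int\underline W_N\,d\nu\ge-M'.\tag{20}$$
Moreover, (4) gives
$$\int W_j\,d\nu\le jq-e_j(\nu)+C_R.\tag{21}$$

Suppose that $M$ is bounded over all random threads, rescaled to generation 0. In the rest of the proof, constants may depend on this bound, on $R$, and on $n_0$. By (20) and (21), $e_N(\nu)\le Nq+C$. Since $e_n(\nu)\le e_N(\nu)+C$, it follows that $H(n)\le nq+C$ for all $n$.

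On the other hand, $H(n)\ge\sigma n\ge qn$. So for every $n$ there is a random thread with $e_n(\nu)\ge nq-1$. For this thread, (5) gives $e_j(\nu)\ge jq-C$ for all $j\le n$. Thus $\int(W_j-\underline W_j)\,d\nu\le C$ for $j\le N$. By (20) and Jensen's inequality, $M\ge cN$. This is a contradiction. ∎

The following duality argument is of Maurey–Nikishin type.

**Lemma 8.** *Let $\mu$ have finite support $S$, and let $t_0\in S$. There is a function $f\ge0$ on $S$ such that*
$$\int f\,d\mu\le\mathcal D(S,\mu),\qquad\mathbf E\max_{t\in S}\big(|X(t)-X(t_0)|-f(t)\big)\le0\quad\text{for all }X\in\mathcal X.$$

*Proof.* For a probability measure $\pi$ on $S$, let $d(\pi)$ be the supremum of $\mathbf E|X(\xi)-X(t_0)|$ over $X\in\mathcal X$ and $\xi$ with law $\pi$. This function is finite and nonnegative. It is concave, because $\mathcal X$ is closed under mixtures.

The measure $\mu$ lies in the relative interior of the simplex. So there is an $f$ with $d(\pi)\le\int f\,d\pi$ for all $\pi$, with equality at $\mu$. Point masses show that $f\ge0$. Clearly $d(\mu)\le\mathcal D(S,\mu)$. For the last assertion, take $\xi$ to be a maximizing point. ∎

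**Theorem 3.** *Let $\mathbb T$ be doubling and $U(x)=|x|^q$, $1<q<\infty$. The following conditions are equivalent:*

a) *$q>\sigma(\mathbb T)$;*

b) *there is $C$ such that $\int I_\mu\,d\mu\le C\,\mathcal D(S,\mu)$ for all finite $S\subset\mathbb T$ and all probability measures $\mu$ on $S$;*

c) *there is $c>0$ such that, for all finite $S\subset\mathbb T$, all $t_0\in S$, and all $f:S\to[0,\infty)$,*
$$\sup_\mu\int_S(cI_\mu-f)\,d\mu\le\Delta(S)+\sup_{X\in\mathcal X}\mathbf E\max_{t\in S}\big(|X(t)-X(t_0)|-f(t)\big).$$

*Proof.* Theorem 2 shows that a) implies b). For every $\mu$, the right side in c) is at least $\frac12\mathcal D(S,\mu)-\int f\,d\mu$. So b) implies c).

Suppose that c) holds. Applying it to the function of Lemma 8 gives
$$c\int I_\mu\,d\mu\le2\,\mathcal D(S,\mu),\qquad S=\operatorname{supp}\mu.\tag{22}$$
Assume that $q\le\sigma$, and let $\varepsilon>0$. Take $R$ and $n_0$ from Lemma 6, and put $\varepsilon'=\varepsilon/C_R$. Lemmas 6 and 7 give measures $\mu$, with $M$ arbitrarily large, such that
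$$\mathcal D(S,\mu)\le3\varepsilon M,\qquad\Sigma(\mu)\ge M.$$

For the cubes of one generation, Hölder's inequality gives
$$\sum_A\mu(A)^{1/q'}\le\Big(\sum_A\mu(A)\mu(A^*)^{-1/q}\Big)^{1/q'}\Big(\sum_A\mu(A^*)^{1/q'}\Big)^{1/q},$$
where the sums run over cubes of positive measure. Also $\sum\mu(A^*)^{1/q'}\le C\sum\mu(A)^{1/q'}$. Hence
$$\sum_{A\in\mathcal A_j}\mu(A)^{1/q'}\le C\int\mu\big(B(t,2^{-j})\big)^{-1/q}\,d\mu(t).$$
Summing with the weights $2^{-j}$ gives $M\le C(1+\int I_\mu\,d\mu)$, with $C$ independent of $\varepsilon$. For small $\varepsilon$ and large $M$, this contradicts (22). ∎

**Remark.** The reverse of the inequality in c), with a large constant in place of $c$, always holds. It follows from (2) when $\xi$ is a maximizing point. Thus b) and c) both say that the majorizing measure estimate is two-sided.

## 5 Suprema of processes on Ahlfors regular spaces

**Definition 5.** A compact space is *Ahlfors $Q$-regular* if it carries a measure $\lambda$ with $\lambda(B(x,r))\asymp r^Q$ for $0<r\le\Delta(\mathbb T)$. A metric $\rho'$ is *quasisymmetric* to $\rho$ if, for some homeomorphism $\phi$ of $[0,\infty)$ and all distinct $x,y,z$,
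$$\frac{\rho'(x,y)}{\rho'(x,z)}\le\phi\Big(\frac{\rho(x,y)}{\rho(x,z)}\Big).$$
The *Ahlfors regular conformal dimension* $\dim_{AR}\mathbb T$ is the infimum of the numbers $Q'$ for which some such $\rho'$ is Ahlfors $Q'$-regular.

A *weak tangent* of $\mathbb T$ is a pointed Gromov–Hausdorff limit of rescaled copies of $\mathbb T$. The *$Q$-modulus* of a family of paths is the infimum of $\int g^Q\,d\mathcal H^Q$ over Borel functions $g$ with values in $[0,\infty]$ whose integral along every rectifiable path of the family is at least 1.

**Theorem 4** (Keith and Laakso [13]; see [6, Theorem 1.5]). *Let a complete Ahlfors $Q$-regular space, $Q>1$, have Ahlfors regular conformal dimension $Q$. Then one of its weak tangents carries a family of nonconstant paths of positive $Q$-modulus.*

**Theorem 5.** *Let $\mathbb T$ be compact and Ahlfors $Q$-regular, $Q>1$, and let $U(x)=|x|^Q$. The following conditions are equivalent:*

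a) *there is $C$ such that $\mathcal M(S)\le C\,\mathcal S(S)$ for all finite $S\subset\mathbb T$;*

b) *$\sigma(\mathbb T)<Q$;*

c) *$\dim_{AR}\mathbb T<Q$.*

*Proof.* The space is doubling with $D=Q$, so $H(n)\le nQ+C$ and $\sigma\le Q$. Theorem 2 shows that b) implies a).

*a) implies b).* Suppose that $\sigma=Q$. Apply Lemma 6 with $\varepsilon'=\varepsilon$. Use a random thread with $e_n(\nu)\ge nQ-1$ and the profile $\delta_0=\dots=\delta_N=1$. Below, $C$ and $c$ do not depend on $\varepsilon$.

At most $C2^{jQ}$ cubes of $\mathcal A_j$ contain beads, so $M_j,M'_j\le C$. For large $N$, the resulting measure therefore satisfies $\mathcal D(S,\mu)\le C\varepsilon N$. It agrees with $\nu$ on the cubes of generations $0\le j\le N$. By (5), $e_j(\mu)\ge jQ-C$ for these $j$.

Take $f$ from Lemma 8 and put $S'=\{f\le2\mathcal D(S,\mu)\}$. Then
$$\mu(S')\ge1/2,\qquad\mathcal S(S')\le4\,\mathcal D(S,\mu)\le C\varepsilon N.$$
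Write $\mu=(\mu_1+\mu_2)/2$, where $\mu_1=\mu(\cdot\mid S')$. We have $e_j(\mu)\le1+\frac12e_j(\mu_1)+\frac12e_j(\mu_2)$ and $e_j(\mu_2)\le jQ+C$. Hence $e_j(\mu_1)\ge jQ-C$.

For any probability measure $\pi$ on $S'$, Jensen's inequality and (4) now give
$$\int\pi\big(B(t,2^{-j})\big)^{-1/Q}\,d\mu_1(t)\ge c2^j,\qquad0\le j\le N.$$
Thus $\int I_\pi\,d\mu_1\ge cN-1$, and $\mathcal M(S')\ge cN-1$. Since $\varepsilon$ is arbitrary, a) fails.

*b) implies c).* Apply Lemma 3 with $\sigma<s<Q$. Let $Y$ be a weak tangent. After rescaling $Y$, we may assume that the scaling factors are powers of 2.

Fix $y\in Y$ and a dyadic number $r$. In the rescaled spaces, take the cubes of size $r$ that contain points converging to $y$. By the Arzelà–Ascoli theorem, a subsequence of their cutoff functions converges to a $C$-Lipschitz function $\varphi$ on $Y$. It satisfies $\varphi(y)\ge r$ and vanishes outside $B(y,4r)$.

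Pass to a further subsequence along which the exceptional cubes of each generation converge. For each $i$, we obtain a set $E_i$ covered by $C2^{si}$ balls of radius $2^{-i}r$, such that $\varphi$ is $C2^{-ci}$-Lipschitz near each point outside $E_i$. The space $Y$ is $Q$-regular, so $\sum_i\mathcal H^Q(E_i)<\infty$. Hence the pointwise Lipschitz constant of $\varphi$ vanishes outside a Borel null set.

Countably many such functions separate the points of $Y$. Let $E$ be the union of their null sets. A nonconstant rectifiable path must have positive length in $E$, since otherwise all these functions would be constant along it. The function $g=\infty\cdot\mathbf 1_E$ shows that the nonconstant paths have zero $Q$-modulus. Theorem 4 gives c).

*c) implies b).* Rescale so that $1/4<\Delta(\mathbb T)\le1/2$. Threads of positive order then have generation at least 0, and $\lambda(A)\asymp2^{-jQ}$ for $A\in\mathcal A_j$, $j\ge0$. Take a quasisymmetric metric $\rho'$ with a $Q'$-regular measure $\lambda'$, where $Q'<Q$. Put $v(A)=\lambda'(A)^{1/Q'}$.

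Let $A\in\mathcal A_j$, $x\in A^*$, and $2^{-j-1}\le\rho(x,y)\le2^{1-j}$. By quasisymmetry and Lemma 1, $A$ contains, and is contained in, $\rho'$-balls of radii comparable to $\rho'(x,y)$. Hence $v(A)\asymp\rho'(x,y)$.

For $n\ge1$, put
$$g_j(x)=2^n\,\frac{v(A_{j+n}(x))}{v(A_j(x))}\le2^n.$$
Consider a thread of order $n$ and step $2^{-j-n}$. Apply the last comparison to its consecutive beads and to its two ends. The triangle inequality for $\rho'$ then shows that the mean of $g_j$ over the beads is at least a constant $c_0>0$ independent of $n$.

Put $p=\max\{Q',1\}<Q$. For the subcubes $A'\in\mathcal A_{j+n}$ of $A\in\mathcal A_j$, we have $\sum v(A')^p\le v(A)^p$. By Hölder's inequality, the $\lambda$-mean of $g_j$ on $A$ is at most $C2^{n(1-Q/p)}$. Fix $n$ so that this is at most $c_0/4$, and put $t=2^{-n}$.

Take a random thread of order $nJ$ and generation $k$, and put $F=t\sum_{i<J}g_{k+in}$. Varying one base-$2^n$ digit of the bead index splits each thread into threads of order $n$. Hence $\int F\,d\nu\ge tc_0J$.

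Since $2^{tg_j}\le1+tg_j$, successive conditioning shows that the $\lambda$-mean of $2^F$ on each cube of $\mathcal A_k$ is at most $(1+tc_0/4)^J\le2^{tc_0J/2}$. The function $F$ is constant on the cubes $E\in\mathcal A_{k+nJ}$. Summing over those that contain beads and using Jensen's inequality, we get
$$e_{k+nJ}(\nu)+\int F\,d\nu\le\log\sum_E2^{F(E)}\le nJQ+\tfrac12tc_0J+C.$$
Therefore $\sigma\le Q-tc_0/(2n)<Q$. ∎

## 6 Examples

**Example 1** (snowflakes and ultrametrics). Let $\mathbb T$ be doubling, and let $\rho^p$ be a metric for some $p>1$. A thread of order $n$ would give $(2^n-1)^p\le2^{n+p}$, which is false for large $n$. Thus $\sigma=0$. By concavity, every $N$-function satisfies Assumption 1 with $q=1$. So Theorem 2 contains the doubling cases of [4, 11] for $N$-functions.

**Example 2** (trees). Let $\mathbb T$ be a doubling subset of a real tree, and consider a random thread of order $n$ and generation 0. By the stability of quasigeodesics, each bead is within $C2^{-n}$ of the arc joining the ends of its thread.

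An $\varepsilon$-net of the beads spans a subtree of length at most $C_\varepsilon$. This subtree contains each of these arcs, apart from two end pieces of length $\varepsilon$. So, for large $n$, all but $4\varepsilon$ of the bead measure lies in $C_\varepsilon2^n$ cubes of $\mathcal A_n$. Hence $H(n)\le(1+4\varepsilon D)n+C_\varepsilon$, and $\sigma\le1$. Majorizing measures are therefore necessary in $L_q$ for every $q>1$, whatever the Hausdorff dimension of $\mathbb T$.

**Example 3** (Euclidean spaces). Parallel segments show that $\sigma(\mathbb R^d)=d$. Let $1<q\le d$, and let $E\subset\mathbb R^{d-1}$ be a compact Ahlfors $(q-1)$-regular set. Then $[0,1]\times E$ is $q$-regular, and parallel segments show that its thread dimension is $q$.

By Theorem 5, after translations and dilations, there are finite sets $S_n\ni0$ with $\mathcal S(S_n)=2^{-n}$ and $\mathcal M(S_n)\ge n$ in $L_q$. Their union $S$ is compact, and $\mathcal S(S)\le2$. Projecting a measure to nearest points of $S_n$ gives $\mathcal M(S_n)\le2\mathcal M(S)$. Thus, for every $1<q\le d$, there is a compact subset of $\mathbb R^d$ with no majorizing measure on which all separable processes of the class $\mathcal X$ are bounded.

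**Example 4** (the Sierpiński carpet). The carpet, with the Euclidean metric, is $Q$-regular with $Q=\ln8/\ln3$. Its Ahlfors regular conformal dimension is less than $Q$; see [13] and [9]. It contains the product of $[0,1]$ and the middle-thirds Cantor set. Hence, by Theorem 5,
$$\frac{\ln6}{\ln3}\le\sigma<\frac{\ln8}{\ln3}.$$

Let $U(x)\asymp x^Q\ln^\alpha x$ at infinity, with $\alpha\ge0$. Then Assumption 1 holds with $q=Q$. Normalize $\lambda$ to be a probability measure. Every probability measure $\mu$ satisfies $\int\mu(B(t,r))\,d\lambda(t)\le Cr^Q$, so $\mu(B(t,r))\le2Cr^Q$ on a set of $\lambda$-measure at least $1/2$. Consequently, a majorizing measure exists if and only if $\lambda$ is one, that is, if and only if
$$\int_0^1U^{(-1)}(r^{-Q})\,dr<\infty.$$
This holds exactly when $\alpha>Q$. In that case all separable processes satisfying (1) are bounded, by Theorem 1. For $0\le\alpha\le Q$, Theorem 2 gives a process satisfying (1) that is unbounded with probability one.
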